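\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\tq}{\tilde q}

\begin{document}

\title{Saturated control of planar flexible-joint robots with dry friction:\\ the critical Stribeck exponent is $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study set-point regulation of gravity-free robots with $n$ flexible joints. Motors and links have viscous and dry friction, and the torque limits exceed the total static friction of each joint. Suppose that, at low speed $s$, the link friction falls below its static value by an amount of order $s^{\gamma}$. If $\gamma>2/3$ for all links, one model-free saturated controller makes the position error stable and drives it to zero exponentially from every initial state. It uses only exact position samples, taken at an increasing rate. If $\gamma<2/3$ for all links, no sampled controller achieves both stability and convergence, even with the model and the full state. For a common exponent $0<\gamma<2/3$ and a large torque limit $U$, the smallest error that can be halved without being doubled on the way is of order $U^{-(2-\gamma)/(2-3\gamma)}$. For one joint with $\gamma=2/3$, we find the critical torque.
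\end{abstract}

\section{Introduction}
\label{sec:int}

Energy-based methods give simple global regulators for robots with flexible joints \cite{spong,tomei}, and they can accommodate bounded inputs and the absence of velocity sensors \cite{loria}. Wesselink, Borja and Scherpen \cite{WBS} designed a saturated, position-only controller of this kind for a planar arm, and the method was extended to other physical systems in \cite{BCS}. In the experiments of \cite{WBS} the arm stops short of the set point, and unmodeled friction is named as a probable cause. An integral-like term reduces the error there, but its analysis is local and includes only viscous friction. This leaves a basic question. Can a saturated, position-only controller remove the steady state error when dry friction is present?

Much is known when the friction acts on the body that receives the input. PID control globally stabilizes a point mass with Coulomb friction \cite{bisoffi}, and a reset PID controller handles the Stribeck effect, that is, the decrease of friction at the onset of motion \cite{beerens}. Pulse and impulse controllers approach the target through successive slips \cite{yang,wouw}, and have been adapted to flexible structures \cite{rathbun,kimsingh}. Observers based on joint torque sensors compensate the motor friction of flexible-joint robots \cite{kim}. Friction on the far side of a spring is studied in \cite{debruin}, for an otherwise linear plant without input bounds. We know of no global exact regulation result for multi-link robots with saturated motors and dry friction on the links, and of no criterion for when such regulation is possible.

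We show that the answer depends on the shape of the link friction near zero speed. The usual model is
\begin{equation}
F(s)=F_c+(S-F_c)\exp\left(-(s/v_s)^{\gamma}\right)+D_v s,\qquad 0<F_c<S,\quad v_s,D_v>0, \label{BP}
\end{equation}
where $s$ is the speed. Exponents between $1/2$ and $1$ were found in \cite{bo}, and $\gamma=2$ is also common \cite{survey}. For gravity-free robots with natural damping, dry friction on every link, and torque limits above the total static friction, we prove the following.
\begin{itemize}
\item If all links have $\gamma>2/3$, or no Stribeck effect, every set point can be globally stabilized, with exponential convergence of the position error (Proposition \ref{prop:main}). The controller knows only the set point and the torque limits. It uses exact position samples whose period tends to zero. The motors may have any Stribeck exponent, or a jump from static to kinetic friction.
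\item If all links have $0<\gamma<2/3$, or all have a friction jump, no set point can be stabilized (Proposition \ref{prop:step}). The obstruction is a minimum step. It holds for every sampled controller, at any rate and with full information.
\item For one joint with $\gamma=2/3$, the two cases are separated by an explicit torque (Proposition \ref{prop:crit}).
\item For a common exponent $0<\gamma<2/3$ and a large common torque limit $U$, the best resolution is of order $U^{-(2-\gamma)/(2-3\gamma)}$ (Proposition \ref{prop:res}).
\end{itemize}
The value $2/3$ has a short explanation. After break-away, the loss of friction alone gives a link a speed of order $t^{1/(1-\gamma)}$. A bounded torque has to pass through the motor inertia, the spring and the link inertia, so it changes that speed by $O(t^3)$. The motor prevails for small $t$ when $1/(1-\gamma)>3$.

Section \ref{sec:prem} contains the model and the problem. In Section \ref{sec:cd} we construct and analyze the controller. Section \ref{sec:lim} establishes the limits of saturated control, and Section \ref{sec:cfw} lists the questions that remain open.

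\medskip\noindent
{\bf Notation:} The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\|x\|_M^2:=x^\top Mx$. The $i$-th unit vector is $e_i$. We put $x^{\pm}:=\max\{\pm x,0\}$ and $\sgn 0:=0$. The letters $c,C$ denote positive constants that may change from line to line. Relations involving derivatives hold almost everywhere.

\section{Model and problem setting}
\label{sec:prem}

Let $q,\theta\in\rea^n$ be the link and motor positions, and put $v=\dot q$, $\omega=\dot\theta$, $\delta=\theta-q$. The dynamics are
\begin{equation}
M(q)\dot v+\Gamma(q,v)=\tau-f,\qquad J\dot\omega=u-\tau-g,\qquad \tau=K\delta. \label{sys}
\end{equation}
Here $J=\diag\{J_i\}>0$ and $K=\diag\{k_i\}>0$. The vector $\Gamma$ contains the Coriolis and centrifugal terms of $M$, so $v^\top\Gamma=\frac12v^\top\dot Mv$. The friction torques satisfy
\[
\begin{array}{llll}
f_i=F_i(|v_i|)\sgn v_i & \text{if } v_i\ne0,\qquad & |f_i|\le S_i & \text{if } v_i=0,\\
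g_i=G_i(|\omega_i|)\sgn\omega_i & \text{if } \omega_i\ne0, & |g_i|\le R_i & \text{if } \omega_i=0.
\end{array}
\]
An input is \emph{admissible} if it is measurable and $|u_i|\le U_i$. We assume throughout:
\begin{itemize}
\item[\bf A1] $M=M^\top>0$ is $C^1$. The matrices $M$, $M^{-1}$ and the first derivatives of $M$ are bounded, and $M_{ii}$ does not depend on $q_i$.
\item[\bf A2] $F_i,G_i$ are continuous on $[0,\infty)$ and, for some $D,L>0$,
\[
D(1+s)\le F_i(s)\le S_i+Ls,\qquad Ds\le G_i(s)\le R_i+Ls.
\]
\item[\bf A3] $U_i>S_i+R_i$ for all $i$.
\end{itemize}
Serial arms with revolute joints satisfy A1. In particular, \eqref{sys} covers the robot of \cite{WBS} with dry friction added. The inclusion \eqref{sys} is upper semicontinuous in the state, with compact convex values. Hence solutions exist, and a uniform limit of solutions with a given input is a solution \cite{filippov}. They need not be unique.

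The \emph{friction drop} of link $i$ is $d_i(s):=S_i-F_i(s)\ge-Ls$. The link has \emph{Stribeck exponent} $\gamma_i\in(0,1)$, with coefficient $\phi_i>0$, if
\[
d_i(s)=\phi_is^{\gamma_i}(1+o(1))\qquad\text{as } s\to0^+.
\]
For a general friction curve we define
\begin{equation}
\bar\phi_i:=\limsup_{s\to0^+}\frac{d_i(s)}{s^{2/3}}\in[0,\infty],\qquad m_i:=\inf_qM_{ii}(q),\qquad a_i:=\frac{k_i}{J_i}\big(U_i+S_i-G_i(0)\big). \label{par}
\end{equation}
The curve \eqref{BP} has $\bar\phi=0$ if $\gamma>2/3$, and it has Stribeck exponent $\gamma$ if $\gamma<1$.

Write $\zeta:=(\delta,v,\omega)$ and $N:=\|v\|_{M}$. The energy $H:=\frac12(N^2+\|\omega\|_J^2+\|\delta\|_K^2)$ satisfies
\begin{equation}
\dot H\le u^\top\omega-D(|v|+|v|^2+|\omega|^2). \label{dH}
\end{equation}

\begin{lemma}\label{lem:bound}
For every admissible input, $|\zeta(t)|\le C(e^{-ct}|\zeta(0)|+|U|)$, where $c,C$ do not depend on $U$.
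\end{lemma}
\begin{proof}
By A2 and A3, $|g|\le|U|+L|\omega|$. Young's inequality gives
\[
\frac{d}{dt}\delta^\top J\omega=(\omega-v)^\top J\omega+\delta^\top(u-g)-\|\delta\|_K^2\le C(|v|^2+|\omega|^2+|U|^2)-\tfrac12\|\delta\|_K^2.
\]
For a small $p>0$, the function $H_p=H+p\,\delta^\top J\omega$ is comparable with $|\zeta|^2$. By \eqref{dH}, $\dot H_p\le-cH_p+C|U|^2$.
\end{proof}

\subsubsection*{Problem setting}
A \emph{controller} acts at instants $0=t_0<t_1<\cdots$ that tend to infinity. At $t_k$ it uses the past of the solution to select $t_{k+1}$ and an admissible input on $[t_k,t_{k+1})$. Given a set point $q_*$, put $\tq:=q-q_*$. The controller \emph{stabilizes} $q_*$ if:
\begin{itemize}
\item[\bf (S)] for every $\rho>0$ there is $\rho'>0$ such that all solutions with $|(\tq,\zeta)(0)|\le\rho'$ satisfy $|\tq(t)|\le\rho$ for all $t\ge0$;
\item[\bf (C)] $\tq(t)\to0$ along all solutions with $|(\tq,\zeta)(0)|$ small enough.
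\end{itemize}
The stabilization is \emph{global} if (C) holds for every initial state. We do not ask $\delta$ to remain small, because a spring has to be loaded to the static friction level to correct even a tiny error.

\section{Control design}
\label{sec:cd}

The controller moves one link at a time, while dry friction holds the others. It winds the spring slowly until the link slips, and then applies the full reverse torque until the link stops. Positioning by successive slips is the principle of pulse control \cite{yang}. The difficulty here is to stop each slip through the spring, with bounded torque and unknown parameters.

\subsection{Saturated controller based on position samples}
The controller works in \emph{rounds}. In a round with accuracy $\ep$ it reads $q$ and $\theta$ with period $h=\ep^3$, and holds the input between readings. Let $\hat\omega$ be the difference quotient of the last two readings of $\theta$. Motor $j$ \emph{follows} the signal $w_j$ if, at each reading,
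\begin{equation}
u_j=U_j\sgn(w_j-\hat\omega_j). \label{servo}
\end{equation}
For $i=1,\dots,n$ in order, a round performs a release and then the turn of joint $i$.

\medskip\noindent
{\bf Release.} All motors follow $w=-\ep\delta$. The release ends once it contains a closed interval of length one in which all readings of $q$ are equal and all readings satisfy $|\hat\omega-w|\le\ep^2$. In any case it ends after time $\ep^{-2}$.

\medskip\noindent
{\bf Turn of joint $i$.} Let $\tq^0,\theta^0$ be the values at its start. The turn is skipped if $|\tq_i^0|\le\ep^3$. Otherwise put $\chi=-\sgn\tq_i^0$. Each motor $j\ne i$ follows $w_j=\theta_j^0-\theta_j$, while motor $i$ repeats the following \emph{stroke}.
\begin{itemize}
\item \emph{Load.} Follow $w_i=\chi\ep$ until $\chi q_i$ has increased by at least $\ep^4$ since the stroke began.
\item \emph{Retract.} Apply $u_i=-\chi U_i$ for at least one period, until the last two readings of $q_i$ coincide and $\chi\hat\omega_i<0$.
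\end{itemize}
The turn ends after the first stroke that leaves $|\tq_i|\le\ep^3$. In any case it ends once it has lasted $(1+|\tq_i^0|)\ep^{-4}$.

\medskip\noindent
{\bf Choice of $\ep$.} Initially $u=0$, and $q$ is read with period $2^{-k}$ on $[k,k+1]$, $k=0,1,\dots$ At the first reading with $\tq\ne0$, take for $\ep$ the largest power of two not exceeding $\min\{1/2,|\tq|^{1/3}\}$. Wait one period $h$ and start the first round. Halve $\ep$ after every round.

\subsection{Preliminary results}
By Lemma \ref{lem:bound} and \eqref{sys}, there is a constant $A$, depending only on the robot and on $U$, such that
\begin{equation}
|\zeta|\le A,\qquad|\dot\zeta|\le A \label{A}
\end{equation}
holds for all $t$ if $|\zeta(0)|\le1$, and for all large $t$ along any solution. In the rest of this section we work where \eqref{A} holds. Constants, and the meaning of ``small $\ep$'', depend only on the robot and on $U$. Fix $\mu>0$ with $U_j\ge S_j+R_j+3\mu$ for all $j$, and put $C_0=9A+1$.

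\begin{lemma}\label{lem:servo}
Let $\ep$ be small, and let motor $j$ follow a signal with $|w_j|,|\dot w_j|\le\sqrt\ep$. Put $\sigma_j=\omega_j-w_j$. Whenever $|\sigma_j|>C_0h$,
\begin{equation}
(u_j-g_j-J_j\dot w_j)\sgn\sigma_j\le-S_j-2\mu. \label{s1}
\end{equation}
If also $|\tau_j|\le S_j+\mu$, then $J_j\frac{d}{dt}|\sigma_j|\le-\mu$ whenever $|\sigma_j|>C_0h$. Hence, on an interval $[0,t]$ where these bounds on $w_j,\dot w_j,\tau_j$ hold,
\begin{equation}
|\sigma_j(t)|\le\max\{C_0h,\ |\sigma_j(0)|-\mu t/J_j\}. \label{s2}
\end{equation}
\end{lemma}
\begin{proof}
The last two readings are at most $8h$ apart. Thus the value of $\hat\omega_j-w_j$ used in \eqref{servo} differs from the current $\sigma_j$ by at most $C_0h$, and $u_j=-U_j\sgn\sigma_j$ when $|\sigma_j|>C_0h$. If $|\omega_j|>|w_j|$, then $g_j\sigma_j\ge0$. Otherwise $|g_j|\le R_j+L\sqrt\ep$. This proves \eqref{s1}. The rest follows from $J_j\dot\sigma_j=u_j-g_j-J_j\dot w_j-\tau_j$.
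\end{proof}

The next lemma shows that a link with a friction margin is not dragged along by a slowly moving neighbor.

\begin{lemma}\label{lem:stick}
Suppose that $|d_j(s)|\le Cs^\beta$ on $[0,1]$ for all $j$ and some $\beta\in(0,1]$. There is $\kappa_0\in(0,1/2)$, independent of $U$, such that the following holds for $0<\eta\le\min\{1,S_1,\dots,S_n\}$ on any interval where $|v|^\beta\le\kappa_0\eta$.
\begin{itemize}
\item[(i)] If $|\tau_j|\le S_j-\eta$ for all $j$, then $\dot N\le-\kappa_0\eta$ while $N>0$. In particular, if all links are at rest, they remain so as long as $|\tau_j|<S_j$ for all $j$.
\item[(ii)] If $|\tau_j|\le S_j-\eta$ for $j\ne i$, $|\tau_i-S_i|\le\kappa_0\eta$, and $v=0$ initially, then $v_j=0$ for $j\ne i$ and $v_i\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
For small $\kappa_0$, a link with $|\tau_j|\le S_j-\eta$ satisfies
\begin{equation}
v_j(\tau_j-f_j)\le|v_j|\big(-\eta+d_j(|v_j|)\big)\le-\eta|v_j|/2. \label{marg}
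\end{equation}
Since $N\dot N=v^\top(\tau-f)$, this gives (i).

For (ii), define $z=v-e_i(Mv)_i^+/M_{ii}$ and
\[
Z:=\tfrac12\|z\|_M^2=\tfrac12\min_{p\ge0}\|v-pe_i\|_M^2,\qquad\Sigma:=v_i^-+\sum_{j\ne i}|v_j|.
\]
The choice $p=v_i^+$ shows that $|z|\le C\Sigma$. The function $Z$ is $C^1$ in $(q,v)$, and
\[
\dot Z=z^\top M\dot v+\tfrac12z^\top\dot Mz\le z^\top(\tau-f)+C\Sigma|v|^2.
\]
For $j\ne i$ we have $z_j=v_j$, and \eqref{marg} applies. For the $i$-th term there are three cases. If $v_i>0$, then $|\tau_i-f_i|\le C\kappa_0\eta$. If $v_i=0$, then $z_i\le0$ and $\tau_i-f_i\ge-\kappa_0\eta$. If $v_i<0$, then $z_i\le v_i$ and $\tau_i-f_i\ge\eta/2$. In all cases $\dot Z\le(-\frac12+C\kappa_0)\eta\Sigma\le0$. Hence $Z$ remains zero.
\end{proof}

\subsection{Removing the steady state error}
In this subsection we assume that
\begin{equation}
8\,\bar\phi_i^{\,3}<243\,m_i^2a_i,\qquad i=1,\dots,n. \label{cond}
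\end{equation}
Then Lemma \ref{lem:stick} applies with $\beta=2/3$.

\begin{lemma}\label{lem:release}
There is a constant $W\ge2$ such that the following holds for small $\ep$.
\begin{itemize}
\item[(i)] Every release ends with
\begin{equation}
v=0,\qquad|\omega|\le W\ep,\qquad|\tau_j|\le(1-\ep/2)S_j\quad\text{for all }j. \label{park}
\end{equation}
\item[(ii)] Fix $C_1>0$. Suppose that a release starts with $v=0$ and $|\omega|\le C_1\ep$, and that each joint satisfies either $|\tau_j|\le(1-\ep/4)S_j$, or both $\frac34S_j\le|\tau_j|<S_j$ and $\tau_j\omega_j<0$. Then no link moves, $|\omega|\le C\ep$, and the release lasts at most two time units. Here $C$ and the bound on $\ep$ depend also on $C_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\sigma=\omega+\ep\delta$ and $V=\frac12(N^2+\|\delta\|_K^2+\|\sigma\|_J^2)$. By \eqref{A} and \eqref{s1},
\begin{equation}
\dot V=-v^\top f-\ep\|\delta\|_K^2+\sigma^\top(u-g-J\dot w)\le-D|v|-c\ep V+Ch. \label{dV}
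\end{equation}
Suppose that the release lasts $\ep^{-2}$. Then $V\le C\ep^2$, and so $|\zeta|\le C\ep$, in its last unit of time. Lemma \ref{lem:stick}(i), with a fixed $\eta$, shows that $v=0$ at the end. Thus \eqref{park} holds.

Suppose instead that the test is met, say on $[0,1]$. Each $v_j$ has zero mean on every sampling period, so $|v|\le Ch$. Moreover $|\sigma|\le C\ep^2$, and hence $|\omega|\le C\ep$. Note that
\begin{equation}
\dot\tau=-\ep\tau+K(\sigma-v). \label{dtau}
\end{equation}
Integration of the link equation gives $\int_0^\ep(\tau-f)\,dt=O(h)$. Since $|\dot\tau|\le C\ep$ and $|f_j|\le S_j+Ch$, we obtain $|\tau_j(0)|\le S_j+C\ep^2$. By \eqref{dtau},
\[
|\tau_j(t)|\le S_je^{-\ep t}+C\ep^2\qquad\text{on }[0,1].
\]
Lemma \ref{lem:stick}(i) now applies on $[1/2,1]$ with $\eta=c\ep$, because $|v|^{2/3}\le C\ep^2$. It brings $N$ to zero within time $Ch/\ep$. This proves (i).

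For (ii), as long as $|\tau_j|<S_j$ for all $j$, the links are at rest. Then \eqref{s2} and \eqref{dtau} give $|\omega|\le C\ep$ and
\begin{equation}
|\tau_j(t)-e^{-\ep t}\tau_j(0)|\le k_j\left(\frac{J_j\sigma_j(0)^2}{2\mu}+C_0\ep^2\right). \label{tau}
\end{equation}
The right side is $O(\ep^2)$, so a joint of the first kind keeps a margin. A joint of the second kind has $|\tau_j|\ge S_j/2$ on $[0,2]$. Its reference $w_j$ is then opposite to $\tau_j$, with $|w_j|\ge c\ep>C_0h$. By Lemma \ref{lem:servo}, $\omega_j$ keeps its sign, so $|\tau_j|$ decreases. Hence no $|\tau_j|$ reaches $S_j$. After time $C\ep$ we have $|\hat\omega-w|\le Ch$, and the test is met before time $2$.
\end{proof}

\begin{lemma}\label{lem:turn}
Let $\ep$ be small, and let a turn of joint $i$ start from \eqref{park} with $|\tq_i^0|>\ep^3$. Let $\Delta$ be the initial value of $S_i-\chi\tau_i$. Then:
\begin{itemize}
\item[(i)] Only link $i$ moves, and it moves monotonically toward its target without reaching it. Throughout the turn, $|v|\le C\ep^3$ and $|\omega|\le C\ep$. For $j\ne i$, $\tau_j$ stays within $C\ep^2$ of its initial value.
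\item[(ii)] The turn lasts at most $C(\Delta/\ep+|\tq_i^0|/\ep^3)$. It ends with
\[
v=0,\qquad\ep^3/2\le|\tq_i|\le\ep^3,\qquad S_i-C\ep^2\le\chi\tau_i<S_i,\qquad\chi\omega_i<0.
\]
\end{itemize}
\end{lemma}
\begin{proof}
After a reflection of $q_i$ and $\theta_i$, we may take $\chi=1$. Put $y=\tau_i-S_i$ and $m=M_{ii}$. By \eqref{cond}, we can fix $\phi>\bar\phi_i$ and $a'<a<a_i$ with $8\phi^3<243m_i^2a'$.

\emph{The other joints.} For $j\ne i$ we have $\dot w_j=-w_j-\sigma_j$, with $w_j=0$ and $|\sigma_j|\le W\ep$ initially. While link $j$ is at rest, \eqref{s2} gives $|w_j|\le C\ep^2$ and $|\omega_j|\le C\ep$. Thus $\tau_j$ stays within $C\ep^2$ of its initial value, and $|\tau_j|\le(1-\ep/4)S_j$. These bounds also preserve the hypotheses of Lemma \ref{lem:servo}.

\emph{Until break-away.} Suppose that a stroke starts with
\begin{equation}
v=0,\qquad y=y_0<0,\qquad\tau_i\ge-(1-\ep/2)S_i,\qquad-C\ep\le\omega_i\le W\ep. \label{start}
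\end{equation}
This is true for the first stroke. By Lemma \ref{lem:servo}, $\omega_i$ remains at most $W\ep$, and it is at least $\ep/2$ after time $C\ep$. Meanwhile $\tau_i$ falls by at most $C\ep^2$, so it stays above $-S_i$. All links therefore remain at rest until $y$ first reaches zero, which takes at most $C(\ep+|y_0|/\ep)$. At that instant $0\le\omega_i\le W\ep$. The estimates that follow use only this last bound, so their constants are the same for every stroke.

From break-away on, we work on the maximal interval of the stroke on which
\begin{equation}
|y|\le\ep^{3/2},\qquad|v|\le\ep^2,\qquad|\omega_i|\le\sqrt\ep,\qquad|\tau_j|\le(1-\ep/8)S_j\quad(j\ne i). \label{boot}
\end{equation}
By Lemma \ref{lem:stick}(ii) with $\eta=c\ep$, only link $i$ moves and $v_i\ge0$. By A1, $m$ is constant and $m\dot v_i=\tau_i-f_i$. Consequently
\begin{equation}
m\dot v_i\ge y-Lv_i,\qquad\text{and}\qquad m\dot v_i\le y+\phi v_i^{2/3}\ \text{ where }v_i>0. \label{scalar}
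\end{equation}

\emph{Rest of the load step.} Measure time $t$ and the link displacement $x$ from break-away. The stopping rule gives $x\le\ep^4+h\ep^2\le2\ep^4$. By Lemma \ref{lem:servo}, $0\le\omega_i\le W\ep$, and $\omega_i\ge\ep/2$ for $t\ge C\ep$. Hence
\[
k_i\ep t/2-C\ep^2\le y\le k_iW\ep t.
\]
Integrating the first inequality of \eqref{scalar} twice, we find
\begin{equation}
k_i\ep t^3/12-C\ep^2t^2\le(m+Lt)\,x(t). \label{load}
\end{equation}
It follows that $t\le C\ep$, and so $|y|\le C\ep^2$. By \eqref{scalar}, the maximum $\bar v$ of $v_i$ obeys $\bar v\le C\ep(\ep^2+\bar v^{2/3})$. Therefore $\bar v\le C\ep^3$.

\emph{Retract step.} Now measure $t$ from the start of this step. We have $J_i\dot\omega_i=-U_i-S_i-y-g_i\le-c$, so $\omega_i$ vanishes at most once. For $\omega_i\ne0$, \eqref{boot} gives $-g_i\le G_i(0)+o(1)$ as $\ep\to0$. Thus $k_i\dot\omega_i\le-a$, and
\[
y\le C\ep^2+k_iW\ep t-at^2/2.
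\]
Choose $T=C\ep$ so that $y\le-a't^2/2$ for $t\ge T$. As before, $v_i\le C\ep^3$ on $[0,T]$. For $t\ge T$, the function $z=v_i/t^3$ satisfies, wherever it is positive,
\begin{equation}
mt\dot z\le-\frac{a'}2+\phi z^{2/3}-3mz\le-\frac{a'}2+\frac{4\phi^3}{243m^2}\le-c. \label{key}
\end{equation}
Since $z(T)\le C$, we get $z(t)\le(C-c\ln(t/T))^+$. Thus $v_i=0$ and $\omega_i<0$ from a time $C\ep$ on, and the step ends at most $2h$ later. Throughout it, $v_i\le C\ep^3$, $|\omega_i|\le C\ep$ and $|y|\le C\ep^2$. All bounds in \eqref{boot} have been strictly improved, so they hold for the whole stroke.

\emph{End of the stroke.} The last two readings of $q_i$ coincide and $v_i\ge0$. Hence $v_i=0$ during the last period, which forces $y\le0$ there. Since $\hat\omega_i<0$ and $\omega_i$ is decreasing, the stroke ends with $y<0$ and $\omega_i<0$. So \eqref{start} holds again, now with $|y_0|\le C\ep^2$.

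Each stroke advances the link by an amount between $\ep^4$ and $C\ep^4\le\ep^3/2$, and it starts only if $|\tq_i|>\ep^3$. The first stroke lasts at most $C(\ep+\Delta/\ep)$ and every later one at most $C\ep$. This gives the duration in (ii). Since $\Delta\le2S_i$, that duration is below the time limit of the turn.
\end{proof}

\begin{proposition}\label{prop:main}
Let system \eqref{sys} satisfy A1--A3 and \eqref{cond}. For every $q_*\in\rea^n$, the controller above globally stabilizes $q_*$. More precisely:
\begin{itemize}
\item[(i)] $u_i\in\{-U_i,0,U_i\}$, and there are finitely many readings in every bounded time interval.
\item[(ii)] There is $\lambda_0>0$, independent of the initial state, such that every solution satisfies $e^{\lambda_0t}\tq(t)\to0$ and $(v,\omega)(t)\to0$.
\item[(iii)] For every $\rho>0$ there is $\rho'>0$ such that $|(\tq,\zeta)(0)|\le\rho'$ implies $|(\tq,v,\omega)(t)|\le\rho$ for all $t\ge0$.
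\end{itemize}
Condition \eqref{cond} holds for every $U$ satisfying A3 if all links obey \eqref{BP} with exponents greater than $2/3$.
\end{proposition}
\begin{proof}
Every round has finite duration and lasts at least one time unit. This proves (i).

To prove (ii), suppose first that the rounds never start. Then $\tq=0$ at all readings, so $|\tq(t)|=O(2^{-t})$. Since $u=0$, \eqref{dH} and Barbalat's lemma give $(v,\omega)\to0$.

Otherwise, \eqref{A} eventually holds and $\ep$ is eventually small. By Lemma \ref{lem:release}(i), all later turns start from \eqref{park}, so Lemma \ref{lem:turn} applies to them. Its conclusions, or \eqref{park} if the turn is skipped, imply the hypotheses of Lemma \ref{lem:release}(ii) for the next release. This remains true when $\ep$ is halved in between. From then on, each link moves only in its own turns, each $|\tq_i|$ is nonincreasing, and $|(v,\omega)|\le C\ep$. Each round ends with $|\tq|_\infty\le\ep^3$. This proves convergence.

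For the rate, a joint with $\tq_i=0$ takes no further turns. Any other joint eventually takes one, and finishes it with $|\tq_i|\ge\ep^3/2>(\ep/2)^3$. It therefore takes a turn in every later round, with the same $\chi$. Between two of its turns there are $n$ releases and at most $n-1$ other turns, which together change $\tau_i$ by at most $C\ep$. Thus its later turns have $\Delta\le C\ep$ and $|\tq_i^0|\le8\ep^3$, and last at most $C$. All late rounds consequently last at most a time $T_0$ that depends only on the robot and $U$. Hence $|\tq(t)|=O(8^{-t/T_0})$.

To prove (iii), let $\rho'$ be small, so that \eqref{A} holds from the start. While $u=0$, \eqref{dH} gives $|\zeta|\le C\rho'$ and $\int|v|\,dt\le C\rho'^2$. The first accuracy therefore satisfies $\ep^3\le C\rho'$. During the first release, \eqref{dV} yields
\[
V+D\int|v|\,dt\le C\rho'^2+Ch\ep^{-2}=C(\rho'^2+\ep).
\]
Afterwards each $|\tq_i|$ is nonincreasing and $|(v,\omega)|\le C\ep$, as shown above. All these bounds tend to zero with $\rho'$.
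\end{proof}

\begin{remark}
The same lemmas apply if every round uses one sufficiently small $\ep$. With the resulting fixed sampling period $h$, the links come to rest in finite time with $|\tq|_\infty\le h$, from every initial state.
\end{remark}

\section{Limits of saturated control}
\label{sec:lim}

We now allow any controller in the sense of Section \ref{sec:prem}. It may know the model and measure the whole state.

\subsection{The minimum step}
With several links, a controller might try to arrest one link by accelerating another, so a scalar comparison is not enough. We use a mechanical version of the Brayton--Moser mixed potential \cite{BM}, and couple it to the kinetic energy as in Levine's concavity method \cite{levine}.

\begin{proposition}\label{prop:step}
Let system \eqref{sys} satisfy A1--A3 and one of the following conditions.
\begin{itemize}
\item[(a)] Every link has a Stribeck exponent $\gamma_j\in(0,2/3)$. Put $\gamma=\max_j\gamma_j$.
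\item[(b)] Every $F_j$ is Lipschitz near zero and $F_j(0)<S_j$. Put $\gamma=0$.
\end{itemize}
Then there is $c>0$, independent of $U$, such that the following holds with $\ell:=c\,|U|^{-(2-\gamma)/(2-3\gamma)}$.
\begin{itemize}
\item[(i)] For every controller and every initial state with $\zeta(0)=0$, there is a solution along which either $q$ is constant, or $|q(t)-q(0)|_\infty\ge\ell$ for some $t$.
\item[(ii)] No controller stabilizes any set point.
\end{itemize}
\end{proposition}
\begin{proof}
In this proof, constants do not depend on $U$ or on the controller.

\emph{Break-away.} Keep $q$ fixed and solve the motor equation in closed loop. This is a solution of \eqref{sys} as long as $|\tau_j|\le S_j$ for all $j$. If no $|\tau_j|$ ever reaches $S_j$, (i) holds. Otherwise, shift time so that this first occurs at $t=0$, for link $i$.

For any continuation put $\xi(t)=K(\theta(t)-q(0))$, extended by zero before the initial time. Then $\xi$ is $C^1$, and $|\xi_j|\le S_j$ for $t\le0$. By Lemma \ref{lem:bound}, $|\ddot\xi_j|\le\alpha:=C|U|$, where we may take $\alpha\ge1$. These facts remain true if $v(0)=0$ is replaced by a small velocity, which we call a \emph{kick}.

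We claim that, for $t\ge0$ and $\chi=\pm1$,
\begin{equation}
-\chi\dot\xi_j(t)\le\max\left\{\alpha t,\ \sqrt{2\alpha\,(S_j-\chi\xi_j(t))^+}\right\}. \label{landau}
\end{equation}
This is a form of Landau's classical inequality. If $p:=-\chi\dot\xi_j(t)>\alpha t$, then $t-p/\alpha<0$, and Taylor's formula gives $S_j\ge\chi\xi_j(t-p/\alpha)\ge\chi\xi_j(t)+p^2/(2\alpha)$. This proves \eqref{landau}.

Let $t_*:=\nu\,\alpha^{-(1-\gamma)/(2-3\gamma)}$, with a small constant $\nu$ chosen below. Note that $\sqrt\alpha\,t_*\le\nu$. By \eqref{landau}, $|\dot\xi(0)|\le C\sqrt\alpha$. Also $\dot N\le C|\tau|$ and $\dot\tau=\dot\xi-Kv$. Thus, if $N(0)\le t_*$, we have on $[0,t_*]$
\begin{equation}
|\dot\xi|\le C\sqrt\alpha,\qquad N\le C\nu,\qquad|\tau-\tau(0)|\le C\nu. \label{small}
\end{equation}

\emph{Two identities.} Define $X:=\|\dot v\|_M$ and
\[
\Psi:=\tau^\top v-\sum_j\int_0^{|v_j|}F_j(s)\,ds,\qquad B:=\sum_j\left(|v_j|d_j(|v_j|)-\int_0^{|v_j|}d_j(s)\,ds\right).
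\]
Since $\dot v_j=0$ almost everywhere on $\{v_j=0\}$, \eqref{sys} gives
\begin{equation}
N\dot N=\Psi+B,\qquad\dot\Psi=X^2+\dot v^\top\Gamma+\dot\xi^\top v-v^\top Kv. \label{id}
\end{equation}
Moreover $|\dot N|\le X+CN^2$ and $|\tau-f|\le C(X+N^2)$.

\emph{An invariant region in case (a).} The $j$-th term of $B$ is asymptotic to $\phi_j\gamma_j|v_j|^{1+\gamma_j}/(1+\gamma_j)$. So there is $b>0$ such that, for small $v$,
\begin{equation}
B\ge bN^{1+\gamma},\qquad\sum_j\int_0^{|v_j|}d_j(s)\,ds\ge bN^{1+\gamma},\qquad\sum_j|v_j|d_j(|v_j|)\le CB. \label{B}
\end{equation}
Fix $\kappa=\min\{1/16,b/6\}$. For a parameter $\lambda\in[0,t_*]$ put $\vartheta=t+\lambda$ and
\[
Q:=\Psi-\kappa N^2/\vartheta,\qquad P:=N^{1-\gamma}-\kappa\vartheta.
\]
We claim that, for small $\nu$ and any admissible input, if $P,Q>0$ on an interval $(0,T)$ with $T\le t_*$, then on that interval
\begin{equation}
\dot P\ge\kappa,\qquad\dot Q\ge cN^{2\gamma}. \label{inv}
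\end{equation}
Indeed, \eqref{id} gives $\dot N\ge\kappa N/\vartheta+B/N\ge bN^\gamma$. So $N$ increases, and $\dot P\ge b/3-\kappa\ge\kappa$. As $N$ is small, $X\ge\dot N/2$. Therefore
\begin{equation}
N\le C\vartheta X,\qquad B\le2NX,\qquad X\ge cN^\gamma\ge c\,\vartheta^{\gamma/(1-\gamma)}. \label{X}
\end{equation}
Since $N$ increases, $|\tau-\xi|\le CtN\le CX$. If $v_j\ne0$ has sign $\chi_j$, then
\[
S_j-\chi_j\xi_j=d_j(|v_j|)-\chi_j(\tau_j-f_j)+\chi_j(\tau_j-\xi_j)\le d_j(|v_j|)+CX.
\]
By Cauchy--Schwarz, \eqref{B} and \eqref{X}, we have $\sum_j|v_j|\sqrt{d_j(|v_j|)}\le C\sqrt{NB}\le CN\sqrt X$. Now \eqref{landau} gives
\[
-\dot\xi^\top v\le CN\big(\alpha\vartheta+\sqrt{\alpha X}\big)\le C\big(E+\sqrt E\big)X^2,\qquad E:=\alpha\vartheta^2/X.
\]
The hypothesis $\gamma<2/3$ enters here. By \eqref{X} and $\vartheta\le2t_*$,
\[
E\le C\alpha\,\vartheta^{(2-3\gamma)/(1-\gamma)}\le C\nu^{(2-3\gamma)/(1-\gamma)}.
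\]
In addition, $|\dot v^\top\Gamma|+v^\top Kv\le C(XN^2+N^2)\le C\nu X^2$. For small $\nu$, \eqref{id} thus yields $\dot\Psi\ge X^2/2\ge\dot N^2/8$. On the other hand,
\[
\frac{d}{dt}\frac{N^2}{\vartheta}=\frac{2N\dot N}{\vartheta}-\frac{N^2}{\vartheta^2}\le\dot N^2.
\]
Hence $\dot Q\ge\dot N^2/16$, and \eqref{inv} follows.

\emph{Entering the region.} The controller has fixed its input on some interval $[0,t']$ with $0<t'\le t_*$. Keep this input. For $\lambda>0$, kick link $i$ in the direction of $\tau_i(0)$, with $N(0)^{1-\gamma}=\lambda$. Then $P(0)>0$. Since $|\tau_i(0)|=S_i$, \eqref{B} gives $\Psi(0)\ge bN(0)^2/\lambda$, so $Q(0)>0$. By \eqref{inv}, $P$ and $Q$ remain positive on $[0,t']$.

The kicked solutions are uniformly Lipschitz. As $\lambda\to0$, a subsequence converges uniformly to a solution with $v(0)=0$, which continues the closed-loop solution. For this limit, with $\lambda=0$, integration of \eqref{inv} gives
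\[
P(t)\ge\kappa t>0,\qquad Q(t)\ge c\int_0^tN^{2\gamma}>0\qquad\text{on }(0,t'].
\]
By \eqref{inv}, $P$ and $Q$ then remain positive up to $t_*$, whatever the controller does. We have found a solution with
\begin{equation}
\Psi\ge0,\qquad N\ge c\,t^{1/(1-\gamma)}\qquad\text{on }[0,t_*]. \label{run}
\end{equation}

\emph{Case (b).} Here $|B|\le CN^2$ and, by \eqref{small}, $X\le C$. While $N>0$, put $Y=\Psi/N$. From \eqref{id} and \eqref{small},
\[
\dot N=Y+O(N),\qquad\dot\Psi\ge X^2-C\sqrt\alpha\,N,\qquad Y\dot N\le X^2+CN.
\]
Hence $\dot Y=(\dot\Psi-Y\dot N)/N\ge-C\sqrt\alpha$. Since $F_i(0)<S_i$, every sufficiently small kick as above gives $Y(0)\ge b$, for a constant $b>0$. For small $\nu$ it follows that $Y\ge b-C\sqrt\alpha\,t\ge b/2$ and $N\ge bt/4$. These bounds pass to the limit on $(0,t']$, and the same differential inequalities extend them up to $t_*$. So \eqref{run} holds with $\gamma=0$.

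\emph{Length of the step.} By A2, $\Psi\ge0$ implies $\tau^\top v\ge D|v|$. By \eqref{small}, $\tau(0)^\top v\ge D|v|/2$ for small $\nu$. Integrating and using \eqref{run}, we obtain
\[
|q(t_*)-q(0)|_\infty\ge c\,t_*^{(2-\gamma)/(1-\gamma)}\ge c\,|U|^{-(2-\gamma)/(2-3\gamma)}.
\]
This proves (i). For (ii), take $\zeta(0)=0$ and an arbitrarily small $\tq(0)\ne0$. The first alternative in (i) contradicts (C). The second contradicts (S) with $\rho=\ell/2$.
\end{proof}

\begin{remark}
The step is not an artifact of nonuniqueness. The proof shows that it is made by \emph{every} solution that receives a sufficiently small forward kick at break-away. Sampling is not the cause either. Consider a continuous-time dynamic feedback with admissible values, whose closed loop is a forward complete, upper semicontinuous inclusion with compact convex values. Its kicked closed-loop solutions also have a limit that is a solution, so the same proof applies. This covers the controllers of \cite{WBS}.
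\end{remark}

\subsection{The critical torque}
For one joint, the constant in \eqref{cond} is sharp.

\begin{proposition}\label{prop:crit}
Let $n=1$, let A1--A3 hold, and let the link have inertia $m$ and Stribeck exponent $2/3$ with coefficient $\phi$. Omitting the joint index, define
\[
U_{\tt crit}:=\frac{8J\phi^3}{243\,k\,m^2}-S+G(0).
\]
If $U>U_{\tt crit}$, every set point can be globally stabilized. If $U<U_{\tt crit}$, no set point can be stabilized.
\end{proposition}
\begin{proof}
The inequality $U>U_{\tt crit}$ is \eqref{cond}, so Proposition \ref{prop:main} gives the first claim. If $U<U_{\tt crit}$, choose $\phi'<\phi$ and $a'>a_1$ with $8\phi'^3>243m^2a'$, and put $p=2\phi'/(9m)$.

Start as in the proof of Proposition \ref{prop:step}. Suppose that break-away occurs at $t=0$, say with $\tau(0)=S$. Then $\omega(0)\ge0$. By Lemma \ref{lem:bound}, the quantities $|v-v(0)|$, $|\tau-S|$ and $\omega^-$ are at most $Ct$, uniformly in the input. Hence there is a small $t_*\in(0,1)$, independent of the input, such that $k\dot\omega\ge-a'$ wherever $\omega<0$ in $[0,t_*]$. With $x=q-q(0)$, this gives $\tau-S\ge-a't^2/2-kx$.

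As long as $v>(pt)^3$ and $v>x$, and provided that $t_*$ and $v(0)$ are small,
\[
m\dot v\ge-\frac{a't^2}2-kv+d(v)\ge-\frac{a't^2}2+\phi'v^{2/3}\ge\left(\phi'-\frac{a'}{2p^2}\right)v^{2/3}.
\]
Since $a'/(2p^2)<\phi'/3$, we get $\frac{d}{dt}v^{1/3}\ge p'$ for a constant $p'>p$. So $v$ increases and $x\le tv<v$. Both conditions therefore persist up to $t_*$.

Every small positive kick satisfies the two conditions at $t=0$. A limit of kicked solutions on $[0,t']$ has $v\ge(p't)^3$ and $x\le tv$, so it satisfies them for $0<t\le t'$, and hence up to $t_*$. This solution moves by at least $p^3t_*^4/4$. We conclude as in Proposition \ref{prop:step}(ii).
\end{proof}

\subsection{The achievable resolution}
Below the critical exponent, a small error can be removed only at the price of a larger excursion. To quantify this, let all motors have the same limit $U$. Call $r>0$ \emph{correctable} if there is a controller for which every solution with $\zeta(0)=0$ and $|\tq(0)|_\infty\le r$ satisfies
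\[
\sup_{t\ge0}|\tq(t)|_\infty\le2r,\qquad\limsup_{t\to\infty}|\tq(t)|_\infty\le r/2.
\]

\begin{proposition}\label{prop:res}
Let A1 and A2 hold, and let all links have the same Stribeck exponent $\gamma\in(0,2/3)$. There are $c,C>0$ such that, for all sufficiently large $U$:
\begin{itemize}
\item[(i)] no $r<c\,U^{-(2-\gamma)/(2-3\gamma)}$ is correctable;
\item[(ii)] every $r\ge C\,U^{-(2-\gamma)/(2-3\gamma)}$ is correctable, by a controller that uses only periodic position samples.
\end{itemize}
\end{proposition}
\begin{proof}
Take $|\tq(0)|_\infty=r$. If $r$ is correctable, Proposition \ref{prop:step}(i) forces $\ell\le3r$. This proves (i).

For (ii), wait one period and run a single round of the controller of Section \ref{sec:cd}, with three changes. The turns have tolerance $r/2$ in place of $\ep^3$, and no time limit. Each release lasts exactly $\ep^{-2}$. The round is followed by a release that never ends.

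We first fix a large $U$ and then take $\ep$ small. Constants are independent of both, and $o(1)$ refers to $\ep\to0$ for fixed $U$. Take $\mu=U/4$ in Lemma \ref{lem:servo}, and put
\[
v_*=U^{-1/(2-3\gamma)},\qquad t_*=v_*^{1-\gamma},\qquad y_*=v_*^\gamma=Ut_*^2.
\]
All three tend to zero as $U\to\infty$.

We follow the proof of Lemma \ref{lem:turn}, with its notation. Suppose that a turn starts with the links at rest. By \eqref{dV}, the preceding release leaves $\tau,\omega=o(1)$. The other joints therefore keep a fixed margin. Lemma \ref{lem:stick}(ii) applies with $\beta=\gamma$ and a fixed $\eta$, as long as $|y|,|v|^\gamma\le\kappa_0\eta$. These bounds, the fixed margin and $L|\omega_i|\le U/4$ replace \eqref{boot}. In \eqref{scalar}, $Cv_i^\gamma$ replaces $\phi v_i^{2/3}$.

At break-away, $0\le\omega_i\le o(1)$. In the rest of the load step, $x\le\ep^4+h\le2\ep^3$. By \eqref{load}, whose constant may now depend on $U$, this part lasts $o(1)$. It thus ends with $x,y,v_i,\omega_i=o(1)$.

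In the retract step, $-2U\le J_i\dot\omega_i\le-U/2$, so $y\le y_*-cUt^2$. In the variables $\bar t=t/t_*$ and $\bar v=v_i/v_*$, we have $\bar v(0)\le1$ and
\[
m\frac{d\bar v}{d\bar t}\le1-c\,\bar t^{\,2}+C\bar v^\gamma\qquad\text{where }\bar v>0.
\]
Dropping the negative term gives $\bar v\le C(1+\bar t)^{1/(1-\gamma)}$. Substitute this back. Since $\gamma/(1-\gamma)<2$, the right side is at most $-1$ for $\bar t\ge C$. Hence the step ends within time $Ct_*$, and during it
\[
v_i\le Cv_*,\qquad|\omega_i|\le CUt_*,\qquad|y|\le Cy_*.
\]
For large $U$, these improve the assumed bounds. Thus a stroke advances the link by at least $\ep^4$ and at most $Cv_*t_*=CU^{-(2-\gamma)/(2-3\gamma)}$. It ends with $v=0$, $y<0$ and $\omega_i<0$.

If another load step follows, \eqref{s2} shows that $\tau_i$ falls by at most $C(Ut_*)^2/U=Cy_*$ before the motor reverses. So the links stay at rest until the next break-away, where again $0\le\omega_i\le o(1)$. If a release follows, the right side of \eqref{tau} is at most $Cy_*$. Moreover, $\omega_i$ remains negative as long as $\tau_i\ge S_i/2$. Together these facts keep $|\tau_j|<S_j$ for all $j$, so no link moves in that release. The first release starts from $\zeta=0$, and \eqref{tau} gives the same conclusion for it.

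Choose the constant in (ii) so that every stroke is at most $r/2$ long. Then each $|\tq_i|$ is nonincreasing, and it is at most $r/2$ after finitely many strokes.
\end{proof}

\section{Conclusions and future work}
\label{sec:cfw}

Consider a robot satisfying A1--A3 whose links obey \eqref{BP} with a common exponent $\gamma\ne2/3$. Its set points can be stabilized with saturated inputs if and only if $\gamma>2/3$. When they can, neither a model nor velocity sensors are needed, and the convergence is global and exponential. When they cannot, neither helps. The resolution is then set by the torque limit, and for $\gamma=1/2$, for instance, it scales as $U^{-3}$. The negative result excludes stability together with convergence. It does not exclude reaching the target by a detour.

The analysis assumes exact measurements and a static friction law without presliding, and the controller has not been tested experimentally. It also does not preserve a port-Hamiltonian structure. Our results do not decide the case of exponents on both sides of $2/3$, where one link might help another through the inertial coupling. The case $U=U_{\tt crit}$, the sharp constant for $n\ge2$, and the extension to unknown gravity also remain open.

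\end{document}
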